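# Optimal convex lifts of paraconvex functions: The exact trade-off between dimension and smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every weakly convex function on $\mathbb R^n$ is a convex function of the $n+1$ quantities $(x,\|x\|^2)$. We determine what replaces this map for $\nu$-paraconvex functions with $0<\nu<1$. There is a $C^{1,\theta}$ map $g:\mathbb R^n\to\mathbb R^m$ such that every $\nu$-paraconvex function is a convex function of $g$ if and only if $\theta<\nu$ and $m>1+n(1-\theta)/(\nu-\theta)$. For $n\ge2$, tailoring such a lift to the function saves, in the worst case, a number of coordinates that is bounded independently of $n$. The endpoint $\theta=\nu$ is attained by maps into a Banach space exactly when that space is not Asplund. As an application, we characterize the solution sets of paraconvex problems with a Hölderian error bound and represent them as preimages of convex sets with a linear error bound.

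**Keywords.** Paraconvex functions, convex-composite optimization, convex lifts, Hölder smoothness, Hölderian error bound.

**Mathematics Subject Classification.** 26B25, 49J52, 90C26, 46B22.

## 1 Introduction

Compositions $\varphi\circ g$ of a convex function with a smooth map are a standard model in nonsmooth nonconvex optimization; see, e.g., [5, 16]. They include robust phase retrieval, robust low-rank matrix recovery, and exact penalty functions. Subgradient methods use only one consequence of this structure, an approximate convexity inequality, so their theory is usually developed for all functions that satisfy it.

We consider problems of the form
$$\min_{x\in X}f(x),\tag{1.1}$$
where $X\subseteq\mathbb R^n$ is closed and convex and $f$ is paraconvex. A real function $h$ on a convex set $S$ is *$\nu$-paraconvex* with constant $\rho$, where $\nu\in(0,1]$, if
$$h(tx+(1-t)y)\le th(x)+(1-t)h(y)+\rho\min\{t,1-t\}\|x-y\|^{1+\nu}\tag{1.2}$$
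for all $x,y\in S$ and $t\in[0,1]$. Rahimi, Ghaderi, Moreau, and Ahookhosh [15] analyzed projected subgradient methods for this class, and stochastic model-based methods were treated in [7]. The main source of examples in both papers is the fact that $\varphi\circ g$ is $\nu$-paraconvex when $\varphi$ is convex and Lipschitz and the Jacobian of $g$ is $\nu$-Hölder.

For $\nu=1$, this fact has a strong converse. A $1$-paraconvex function becomes convex when a multiple of $\|x\|^2$ is added [17]. Hence the single map $x\mapsto(x,\|x\|^2)$ accounts for all the nonconvexity in the class.

For $\nu<1$, the additive decomposition fails; see [17] and [3, Section 2.1]. Convexity of $h$ plus a $C^{1,\nu}$ function is only a sufficient condition [15], and relative weak convexity [14] likewise uses one extra coordinate. The closest general representation is due to Daniilidis and Malick [4]: a paraconvex function is locally the maximum of a compactly parametrized family of $C^{1,\nu}$ functions. This amounts to a composition through an infinite-dimensional space that is adapted to $h$.

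We ask how many coordinates are needed to account for $\nu$-paraconvexity, and how smooth they can be. The answer depends on the ratio
$$\kappa:=\frac{1-\theta}{\nu-\theta},\qquad 0\le\theta<\nu<1,\tag{1.3}$$
where $\theta$ is the Hölder exponent of the Jacobian of the inner map.

### 1.1 Contribution

Our results fall into three groups.

**(i) The exact threshold.** One $C^{1,\theta}$ map into $\mathbb R^m$ can serve as the inner map for all $\nu$-paraconvex functions on $\mathbb R^n$ if and only if
$$\theta<\nu\quad\text{and}\quad m>1+n\kappa$$
(Theorem 4.4). This covers all parameter values, including the critical case $m=1+n\kappa$. The optimal map is an explicit series. With $O(n\kappa)$ coordinates, the constants can also be made independent of $n$ (Corollary 4.5).

**(ii) Individual functions and the endpoint.** For $n\ge2$, one explicit function already requires $m>2+(n-1)\kappa$, even if its lift is designed for it (Theorem 5.1). In high dimensions, the order $n/(\nu-\theta)$ is necessary even for local representations (Theorem 5.2). The endpoint $\theta=\nu$ is attainable exactly in non-Asplund target spaces (Theorem 5.3).

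**(iii) Application to solution sets.** We identify the sets that occur as solution sets of (1.1) under the standing assumption of [15]. Each is the preimage of a convex set under a fixed map, with a linear error bound (Theorem 6.1 and Corollary 6.2).

Our construction borrows two classical ideas: superposing corrugations of increasing frequency, from Nash [12] and Kuiper [10], and reusing target coordinates cyclically across scales, from Assouad [1]. The lower bound combines volume counting with a density argument of the kind used for Sard's theorem.

### 1.2 Organization

Section 2 collects notation and known facts. Section 3 reduces the lifting problem to an inequality for Taylor remainders. Section 4 proves the exact threshold. Section 5 treats individual functions and the endpoint. Section 6 concerns solution sets, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbb B(x;r)$ is the open ball. We write $\operatorname{ri}S$, $\operatorname{dist}(x;S)$, and $\operatorname{proj}_S(x)$ for the relative interior, the distance, and the set of nearest points. For a Banach space $Y$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ also denote its norm and its pairing with $Y^*$.

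A map is of class $C^{1,\theta}$ if it is continuously differentiable and its derivative is $\theta$-Hölder on bounded sets. We set $C^{1,0}=C^1$. The first-order remainder of a map $G$ is
$$R_G(x,y):=G(y)-G(x)-DG(x)(y-x).$$
From now on, $\nu\in(0,1)$ and
$$h_x(y):=-\|y-x\|^{1+\nu}.$$

### 2.2 Auxiliary facts

**Fact 2.1** ([8], [15, Section 3.1]). *The following assertions hold.*

*(a) If $h$ is $\nu$-paraconvex on $S$ with constant $\rho$ and $x\in\operatorname{ri}S$, there is $\zeta\in\mathbb R^n$ such that*
$$h(y)\ge h(x)+\langle\zeta,y-x\rangle-\rho\|y-x\|^{1+\nu}\qquad\forall y\in S.$$

*(b) The function $h_x$ is $\nu$-paraconvex on $\mathbb R^n$, with a constant depending only on $\nu$.*

*(c) A finite-valued supremum of $\nu$-paraconvex functions with a common constant is $\nu$-paraconvex.*

The cited results, applied in the affine hull of $S$, give (a) for $y\in\operatorname{ri}S$. For general $y\in S$, apply this case to $x+t(y-x)$, bound $h$ at that point by (1.2), divide by $t$, and let $t\downarrow0$.

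**Fact 2.2.** *Let $A>1$, $\theta\in(0,1)$, and $w_j=A^{-j}$. Let $F_j$, $j\ge0$, be $C^1$ maps from $\mathbb R^n$ into a Banach space whose sum converges. Suppose that $\|DF_j\|\le Mw_j^\theta$ and that $DF_j$ is $Mw_j^{\theta-1}$-Lipschitz. Then $\sum_jF_j$ has a $\theta$-Hölder derivative with constant $C(A,\theta)M$.*

Indeed, $\sum_j\min\{2w_j^\theta,w_j^{\theta-1}s\}\le C(A,\theta)s^\theta$ for all $s\ge0$.

The next two facts are used only in Corollary 4.5 and Theorem 5.3. A Banach space is *Asplund* if each of its separable subspaces has a separable dual.

**Fact 2.3** (Kashin [9]). *There is an absolute constant $c_0>0$ such that, for every $n$, some vectors $a_1,\dots,a_{2n}\in\mathbb R^n$ satisfy*
$$\frac1{2n}\sum_i\langle a_i,z\rangle^2=\|z\|^2,\qquad\frac1{2n}\sum_i|\langle a_i,z\rangle|\ge c_0\|z\|\qquad\forall z\in\mathbb R^n.$$

**Fact 2.4** (Stegall [18]). *Let $Y$ be a Banach space that is not Asplund, and let $\varepsilon\in(0,1)$. There are vectors $e_\sigma\in Y$ of norm at most $2$, indexed by finite binary words, and functionals $\lambda_\omega\in Y^*$ of norm at most $1$, indexed by infinite binary words, with the following property. The number $\langle\lambda_\omega,e_\sigma\rangle$ is within $\varepsilon$ of $1$ if $\sigma$ is a prefix of $\omega$, and within $\varepsilon$ of $0$ otherwise.*

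## 3 Fundamental properties of convex lifts

**Definition 3.1.** A $C^1$ map $g:\mathbb R^n\to\mathbb R^m$ is a *$\nu$-lift* if every $\nu$-paraconvex function $h:\mathbb R^n\to\mathbb R$ equals $\varphi\circ g$ for some convex function $\varphi:\mathbb R^m\to\mathbb R$.

The function $\|\cdot\|^2$ works in the weakly convex case because its remainder is $\|y-x\|^2$. For $\nu<1$, we let the combination of coordinates that produces a large remainder depend on the base point.

**Definition 3.2.** Let $S\subseteq\mathbb R^n$ be convex, and let $G$ be a $C^1$ map from a neighborhood of $S$ into a Banach space $Y$. We call $G$ *$\nu$-curved* on $S$ with constant $K$ if, for every $x\in S$, there is $\lambda_x\in Y^*$ with $\|\lambda_x\|\le K$ and
$$\langle\lambda_x,R_G(x,y)\rangle\ge\|y-x\|^{1+\nu}\qquad\forall y\in S.\tag{3.1}$$

**Proposition 3.3 (Factorization).** *Let $S$, $Y$, and $G$ be as in Definition 3.2.*

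*(a) Let $G$ be $\nu$-curved on $S$ with constant $K$, and let $h$ be $\nu$-paraconvex on $S$ with constant $\rho$. Then*
$$h(x)=\varphi(x,G(x))\qquad\forall x\in S,\tag{3.2}$$
*where $\varphi:S\times Y\to\mathbb R$ is convex and is $K\rho$-Lipschitz in its second argument.*

*(b) Conversely, let $S$ be open and $x\in S$. If $h_x=\varphi(\cdot,G(\cdot))$ on $S$ for a continuous convex $\varphi:S\times Y\to\mathbb R$, then some $\lambda_x\in Y^*$ satisfies (3.1). If $\varphi$ is $L$-Lipschitz in its second argument, one can take $\|\lambda_x\|\le L$.*

*Proof.* (a) Define
$$\varphi(x,v):=\inf\Big\{\sum_it_ih(y_i)+K\rho\Big\|v-\sum_it_iG(y_i)\Big\|\Big\},$$
where the infimum runs over finite convex combinations $x=\sum_it_iy_i$ with $y_i\in S$ and $t_i>0$.

For any such combination, $x$ lies in the relative interior of $\operatorname{conv}\{y_i\}$. Fact 2.1(a) on this polytope, followed by (3.1), gives
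$$h(x)-\sum_it_ih(y_i)\le\rho\sum_it_i\|y_i-x\|^{1+\nu}\le\rho\Big\langle\lambda_x,\sum_it_iG(y_i)-G(x)\Big\rangle.$$
Hence $\varphi(x,G(x))\ge h(x)$, and the trivial combination gives equality.

The function $\varphi(x,\cdot)$ is an infimum of $K\rho$-Lipschitz functions and is finite at $G(x)$. It is therefore finite and $K\rho$-Lipschitz. Convexity of $\varphi$ follows by merging two convex combinations and using the triangle inequality.

(b) Let $(\zeta,-\lambda_x)$ be a subgradient of $\varphi$ at $(x,G(x))$. Then
$$\langle\lambda_x,G(y)-G(x)\rangle-\langle\zeta,y-x\rangle\ge\|y-x\|^{1+\nu}\qquad\forall y\in S.$$
The left side is minimal at $y=x$, so $\zeta=DG(x)^*\lambda_x$. This is (3.1). A Lipschitz bound on $\varphi(x,\cdot)$ bounds its subgradient $-\lambda_x$. ∎

## 4 Optimal convex lifts

### 4.1 Construction

The building block is a rounded zigzag $Z$. Its squared increments supply curvature away from the turning points. A second function $Q$ supplies curvature at the turning points.

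Fix $\varepsilon\in(0,\frac12]$ and put $T:=\bigcup_{i\in\mathbb Z}[i-\frac\varepsilon2,i+\frac\varepsilon2]$. Let $Z(0)=0$, and let $Z'$ be the continuous function that equals $(-1)^i$ on $[i+\frac\varepsilon2,i+1-\frac\varepsilon2]$ and is affine on each component of $T$. Let $Q(0)=Q'(0)=0$ and $Q''=\mathbf 1_T-\varepsilon$. Both functions are periodic with Lipschitz derivatives, and
$$0\le Z\le1,\qquad|Z'|\le1,\qquad|Z''|=\tfrac2\varepsilon\mathbf 1_T\ \text{a.e.},\qquad|Q'|\le\tfrac\varepsilon2.$$

**Lemma 4.1 (Basic inequality).** *Let $s,t\in\mathbb R$, $\tau=|t-s|$, and $|e|\le\varepsilon/4$. Then*
$$\tfrac14\big(Z(t)-Z(s)\big)^2+R_{Q+eZ}(s,t)\ge\tfrac1{64}\,\tau\min\{\tau,\varepsilon\}-2\varepsilon\tau\min\{\tau,1\}.$$

*Proof.* The function $F=Q+eZ$ satisfies $|F'|\le\frac34\varepsilon$ and $F''\ge\frac12\mathbf 1_T-\varepsilon$ a.e. If $\tau>1$, then $R_F(s,t)\ge-\frac32\varepsilon\tau$, which suffices.

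Let $0<\tau\le1$. Let $I$ be the interval with endpoints $s$ and $t$, and let $I'$ be its subinterval of length $\frac34\tau$ containing $s$. Let $\ell$ be the length of $I'\cap T$. Then
$$R_F(s,t)=\int_I|t-u|\,F''(u)\,du\ge\frac{\ell\tau}8-\frac{\varepsilon\tau^2}2.$$
This proves the claim when $\ell\ge\frac18\min\{\tau,\varepsilon\}$.

Otherwise $I'\not\subseteq T$, so $|Z'|=1$ somewhere on $I'$. The oscillation of $Z'$ on $I'$ is at most $2\ell/\varepsilon<\frac14$. Thus $Z'$ has constant sign on $I'$, with $|Z'|\ge\frac34$, and
$$|Z(t)-Z(s)|\ge\tfrac9{16}\tau-\tfrac14\tau\ge\tfrac14\tau.$$
The squared term is then at least $\tau^2/64$, and the claim follows. ∎

**Theorem 4.2 (Construction of curved maps).** *Let $0<\theta<\nu$, and let $k\in\mathbb N$ satisfy $k(\nu-\theta)>n(1-\nu)$. There is a map $G:\mathbb R^n\to\mathbb R^{k+1}$ that is $\nu$-curved on $\mathbb R^n$ and satisfies, for some $H$,*
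$$\|DG(y)-DG(x)\|\le H\big(\|y-x\|^\theta+\|y-x\|\big)\qquad\forall x,y\in\mathbb R^n.\tag{4.1}$$

*Proof.* **Step 1: Definition.** Put $\beta:=\nu-\theta$. Choose $A>1$ with $A^{n\nu}\ge2^8$ and $A^{k\beta-n(1-\nu)}\ge2^{13}$. Take $Z$ and $Q$ with $\varepsilon:=2^{-8}A^{-n(1-\nu)}$. Then
$$A^{-n}\le\varepsilon,\qquad8A^{-k\beta}\le\varepsilon/4,\qquad A^{-k\beta}\le\tfrac12.\tag{4.2}$$

We index the coordinates of $\mathbb R^n$ modulo $n$ and those of $\mathbb R^k$ modulo $k$. For $j\ge0$, set
$$w_j:=A^{-j},\qquad c_j:=w_j^{1+\nu-2\beta},\qquad z_j(y):=w_j^\beta Z(y_j/w_j),\qquad q_j(y):=w_j^{1+\nu}Q(y_j/w_j).$$
Since $1+\nu-2\beta>0$, the weights $c_j$ decrease geometrically. Let $\sigma_j:=z_j+\sigma_{j-k}$, with $\sigma_j:=0$ for $j<0$. Define $G=(a,b)$, where $b=(b_0,\dots,b_{k-1})$, by
$$a(y):=\|y\|^2+\sum_{j\ge0}\big(c_j\sigma_j(y)^2+q_j(y)\big),\qquad b_l(y):=-2\sum_{j\equiv l\ (\mathrm{mod}\ k)}c_j\sigma_j(y).$$

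**Step 2: Smoothness.** Summing geometric series shows that $0\le\sigma_j\le2$, that $\|\nabla\sigma_j\|\le Cw_j^{\beta-1}$, and that $\nabla\sigma_j$ is $Cw_j^{\beta-2}$-Lipschitz. Here $C$ is independent of $j$. Since $c_jw_j^{\beta-1}=w_j^\theta$, each of the sequences $c_j\sigma_j$, $c_j\sigma_j^2$, and $q_j$ satisfies the hypotheses of Fact 2.2. This proves (4.1).

**Step 3: The multiplier.** Fix $x,y\in\mathbb R^n$. For a function $F$, abbreviate $\Delta F=F(y)-F(x)$ and $R_F=R_F(x,y)$. Define $\Lambda\in[0,2]^k$, which depends only on $x$, by
$$\Lambda_l:=\sum_{j\equiv l\ (\mathrm{mod}\ k)}z_j(x),$$
and let $u:=a+\langle\Lambda,b\rangle$. The tails
$$E_j:=\Lambda_j-\sigma_j(x)=\sum_{i\ge1}z_{j+ik}(x)$$
satisfy $0\le E_j\le2w_{j+k}^\beta$. The identity $R_{F^2}=(\Delta F)^2+2F(x)R_F$ gives
$$R_u=\|y-x\|^2+\sum_j\Big(c_j(\Delta\sigma_j)^2-2c_jE_jR_{\sigma_j}+R_{q_j}\Big).\tag{4.3}$$

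**Step 4: Separation of the scales.** Since $z_j=\sigma_j-\sigma_{j-k}$ and the weights decrease,
$$\sum_jc_j(\Delta z_j)^2\le4\sum_jc_j(\Delta\sigma_j)^2.$$
Expanding each $\sigma_j$ into its summands gives
$$-2\sum_jc_jE_jR_{\sigma_j}=\sum_jd_jR_{z_j},\qquad d_j:=-2\sum_{i\ge0}c_{j+ik}E_{j+ik}.$$
The double series converges absolutely, because $|R_{z_i}|\le2w_i^{\beta-1}\|y-x\|$ and $\sum_jc_jw_j^{\beta-1}<\infty$.

We have $|d_j|\le8c_jw_j^\beta A^{-k\beta}$. By (4.2), the numbers $e_j:=d_jw_j^{\beta-1-\nu}$ satisfy $|e_j|\le\varepsilon/4$. Substitution into (4.3) yields
$$R_u\ge\|y-x\|^2+\sum_jw_j^{1+\nu}\Big[\tfrac14\big(Z(\tfrac{y_j}{w_j})-Z(\tfrac{x_j}{w_j})\big)^2+R_{Q+e_jZ}\big(\tfrac{x_j}{w_j},\tfrac{y_j}{w_j}\big)\Big].$$
Put $t_j:=|y_j-x_j|$. Lemma 4.1 gives $R_u\ge\|y-x\|^2+\sum_j(P_j-N_j)$, where
$$P_j:=\tfrac1{64}w_j^{\nu-1}t_j\min\{t_j,\varepsilon w_j\},\qquad N_j:=2\varepsilon w_j^{\nu-1}t_j\min\{t_j,w_j\}.$$
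Both sequences are summable.

**Step 5: Summation.** We have $t_{j+n}=t_j$, $w_{j+n}\le\varepsilon w_j$, and $2\varepsilon A^{n(1-\nu)}=2^{-7}$. Hence $N_{j+n}\le P_j/2$ for all $j$, and $N_j\le t_j^2/2$ for $j<n$. Therefore
$$R_u\ge\frac12\sum_{i=0}^{n-1}\Big(t_i^2+\sum_{j\equiv i\ (\mathrm{mod}\ n)}P_j\Big).$$
If $t_i\ge1$, then $t_i^2\ge t_i^{1+\nu}$. If $0<t_i<1$, take the least $j\equiv i\pmod n$ with $w_j\le t_i$. Then $w_j\ge A^{-n}t_i$, so
$$P_j=\tfrac1{64}\varepsilon w_j^\nu t_i\ge2^{-14}A^{-n}t_i^{1+\nu}.$$
Since $1+\nu\le2$, we conclude that
$$R_u\ge2^{-15}A^{-n}\sum_{i=0}^{n-1}t_i^{1+\nu}\ge2^{-15}A^{-n}\|y-x\|^{1+\nu}.$$
Thus (3.1) holds with $\lambda_x=2^{15}A^n(1,\Lambda)$, which is bounded uniformly in $x$. ∎

### 4.2 Lower bound

At resolution $r$, each of about $r^{-n}$ points requires its own box of approximate normal vectors. Comparing volumes gives $m\ge1+n\kappa$. The density argument in the following proof also excludes equality.

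**Theorem 4.3 (Dimension bound).** *Let $0\le\theta<\nu$, let $B\subseteq\mathbb R^n$ be a closed ball, and let $g$ be a $C^{1,\theta}$ map from a neighborhood of $B$ into $\mathbb R^m$. Suppose that every $x\in B$ admits $\ell_x\in\mathbb R^m$ with*
$$\langle\ell_x,g(y)-g(x)\rangle\ge\|y-x\|^{1+\nu}\qquad\forall y\in B.\tag{4.4}$$
*Then $m>1+n\kappa$.*

*Proof.* Put $\beta:=\nu-\theta$ and suppose that $m\le1+n\kappa$, that is,
$$\beta(m-1)+\theta n\le n.\tag{4.5}$$
If $m=1$, append a zero coordinate to $g$, which preserves (4.5). We may thus assume $m\ge2$.

**Step 1: Normalization.** Rescale each $\ell_x$ so that $\|\ell_x\|_\infty=1$. By countable subadditivity, there are $c>0$, a signed coordinate vector $e$, and a set $E\subseteq B$ of positive outer measure with the following property. For $x\in E$, the vector $\ell=\ell_x$ lies in the hyperplane $\Pi:=\{\ell:\langle\ell,e\rangle=1\}$ and satisfies
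$$\langle\ell,g(y)-g(x)\rangle\ge c\|y-x\|^{1+\nu}\qquad\forall y\in B.\tag{4.6}$$

Let $\mathcal N$ consist of all $\ell\in\Pi$ with $\|\ell\|_\infty\le1$ that satisfy (4.6) for some $x\in B$. This set is compact. The point $x$ is the unique minimizer of $\langle\ell,g(\cdot)\rangle$ on $B$, and we denote it by $\pi(\ell)$. We write $|\cdot|$ for $(m-1)$-dimensional volume.

**Step 2: Boxes.** Choose $H\ge1$ such that $\|Dg(x)\|\le H$ and $\|Dg(z)-Dg(x)\|\le H\|z-x\|^\theta$ on $B$. Put $\eta:=c/(2+2H)$. For $r\in(0,1]$ and $x\in E$, define
$$W_x:=\{w\perp e:\ \|w\|\le\eta r^\beta,\ \|Dg(x)^Tw\|\le\eta r^\nu\},\qquad C_x:=\ell_x+W_x.$$

The set $W_x$ is convex and symmetric. The kernel of $Dg(x)^T$ in $e^\perp$ has codimension at most $n$. Moreover, $W_x$ contains the product of a ball of radius $\eta r^\beta/2$ in this kernel and a ball of radius $\eta r^\nu/(2H)$ in its orthogonal complement in $e^\perp$. By (4.5),
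$$|W_x|\ge c_1r^{\beta(m-1)+\theta n}\ge c_1r^n,\tag{4.7}$$
with $c_1>0$ independent of $x$ and $r$.

For $w\in W_x$ and $z\in B$,
$$\|Dg(z)^Tw\|\le\eta r^\nu+H\eta r^\beta\|z-x\|^\theta\le\tfrac c2\max\{r,\|z-x\|\}^\nu.\tag{4.8}$$
Integrating along $[x,y]$ and using (4.6) gives $\langle\ell,g(y)-g(x)\rangle>0$ whenever $\ell\in C_x$, $y\in B$, and $\|y-x\|\ge r$. Consequently,
$$\operatorname*{argmin}_B\,\langle\ell,g(\cdot)\rangle\subseteq\mathbb B(x;r)\qquad\forall\ell\in C_x.\tag{4.9}$$

Now let $\ell,\ell'\in\mathcal N\cap C_x$ satisfy $\ell-\ell'\in sW_x$ for some $s>0$. Put $y=\pi(\ell)$ and $y'=\pi(\ell')$. Adding the two instances of (4.6), and using (4.8) and (4.9), gives
$$2c\|y-y'\|^{1+\nu}\le\langle\ell-\ell',g(y')-g(y)\rangle\le\tfrac c2\,s\,r^\nu\|y-y'\|.$$
Hence
$$\|\pi(\ell)-\pi(\ell')\|\le(s/4)^{1/\nu}r.\tag{4.10}$$

**Step 3: Most boxes are almost filled by $\mathcal N$.** Fix an integer $J\ge2$ so large that $\tau:=3J^{1-1/\nu}\le1$. Let $E_r$ be a maximal subset of $E$ with pairwise distances at least $\tau r$. Then $\#E_r\ge c_2(\tau r)^{-n}$, where $c_2>0$ depends only on $E$.

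By (4.9), each $\ell\in\Pi$ belongs to at most $(3/\tau)^n$ of the boxes $C_x$ with $x\in E_r$. All these boxes lie in the closed $\eta r^\beta$-neighborhood $\mathcal N_r$ of $\mathcal N$ in $\Pi$. Since $\mathcal N$ is compact,
$$\sum_{x\in E_r}|C_x\setminus\mathcal N|\le(3/\tau)^n\,|\mathcal N_r\setminus\mathcal N|\longrightarrow0\qquad(r\downarrow0).$$
Call $x\in E_r$ *good* if $|C_x\setminus\mathcal N|<J^{1-m}|W_x|$. By (4.7), only $o(r^{-n})$ points are not good. Fix $r$ so small that at least half of the points of $E_r$ are good.

**Step 4: Contradiction.** Let $x$ be good and $\ell\in\mathcal N\cap C_x$. For $0<i<J$, the set
$$\ell_x+\tfrac iJ(\ell-\ell_x)+\tfrac1JW_x$$
lies in $C_x$ and has volume $J^{1-m}|W_x|$. It therefore contains a point $\ell^i\in\mathcal N$. Put $\ell^0=\ell_x$ and $\ell^J=\ell$. Then $\ell^{i+1}-\ell^i\in\frac3JW_x$ for $0\le i<J$, and (4.10) gives
$$\|\pi(\ell)-x\|\le J\cdot J^{-1/\nu}r=\tau r/3.$$

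It follows that the sets $\mathcal N\cap C_x$ with $x$ good are pairwise disjoint. Each has volume at least $c_1r^n/2$, so
$$|\mathcal N|\ge\tfrac14c_1c_2\tau^{-n}.$$
Since $\nu<1$, we have $\tau\to0$ as $J\to\infty$. This contradicts the boundedness of $\mathcal N$. ∎

### 4.3 The exact threshold

The two bounds match, which gives the main result.

**Theorem 4.4 (Optimal dimension and smoothness).** *Let $n,m\in\mathbb N$, $\nu\in(0,1)$, and $\theta\in[0,1]$. The following assertions are equivalent.*

*(a) There is a $\nu$-lift $g:\mathbb R^n\to\mathbb R^m$ of class $C^{1,\theta}$.*

*(b) $\theta<\nu$ and $m>1+n\,\dfrac{1-\theta}{\nu-\theta}$.*

*(c) $m>n$, and there are a $C^{1,\theta}$ map $G:\mathbb R^n\to\mathbb R^{m-n}$ and a constant $K$ with the following property. Every function that is $\nu$-paraconvex with constant $\rho$ on a convex set $S\subseteq\mathbb R^n$ has the form (3.2), where $\varphi:S\times\mathbb R^{m-n}\to\mathbb R$ is convex and is $K\rho$-Lipschitz in its second argument.*

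*Proof.* (b)⇒(c). The inequality in (b) is strict, so we may increase $\theta$ slightly and assume $\theta>0$. With $k=m-n-1$, it reads $k(\nu-\theta)>n(1-\nu)$. Apply Theorem 4.2 and Proposition 3.3(a).

(c)⇒(a). Take $g(x)=(x,G(x))$.

(a)⇒(b). Fix $x$ and write $h_x=\varphi\circ g$. If $-\ell_x$ is a subgradient of $\varphi$ at $g(x)$, then (4.4) holds. For $\theta<\nu$, Theorem 4.3 gives (b). For $\theta\ge\nu$, it gives $m>1+n(1-\theta')/(\nu-\theta')$ for every $\theta'\in[0,\nu)$, which is impossible. ∎

The least dimension is therefore
$$m^*=2+\lfloor n\kappa\rfloor.$$
For $\nu=\frac12$, the exponent of the deblurring model in [15], it is $2n+2$ for $C^1$ lifts and $3n+2$ for $C^{1,1/4}$ lifts. One extra coordinate never suffices when $\nu<1$. Two suffice exactly when $\nu>n/(n+1)$.

A constant factor more coordinates gives constants that do not depend on $n$.

**Corollary 4.5 (Dimension-free constants).** *Let $0<\theta<\nu$ and $N=1+\lfloor\kappa\rfloor$. Equip $Y=(\mathbb R^N)^{2n}$ with the norm $\frac1{2n}\sum_i\|v_i\|$. There is a map $G:\mathbb R^n\to Y$ that is $\nu$-curved on $\mathbb R^n$ and satisfies (4.1), with $K$ and $H$ depending only on $\nu$ and $\theta$.*

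*Proof.* Let $G_1:\mathbb R\to\mathbb R^N$ be given by Theorem 4.2, with multipliers $\lambda_s$, $s\in\mathbb R$. Take the vectors of Fact 2.3 and put $G(y):=(G_1(\langle a_i,y\rangle))_i$. The functional $v\mapsto\frac1{2n}\sum_i\langle\lambda_{\langle a_i,x\rangle},v_i\rangle$ has norm at most $\sup_s\|\lambda_s\|$. Its value at $R_G(x,y)$ is at least
$$\frac1{2n}\sum_i|\langle a_i,y-x\rangle|^{1+\nu}\ge c_0^{1+\nu}\|y-x\|^{1+\nu}.$$
For $p\in\{\theta,1\}$, the Cauchy–Schwarz and Jensen inequalities give
$$\frac1{2n}\sum_i|\langle a_i,y-x\rangle|^p\,|\langle a_i,z\rangle|\le\|y-x\|^p\|z\|.$$
Thus $G$ inherits (4.1) from $G_1$. ∎

## 5 Individual functions and the endpoint

### 5.1 Lifts adapted to one function

We now let the inner map depend on the function. The first example places a dense family of the functions $h_x$ on parallel slices, so any lift for it must serve all of them.

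**Theorem 5.1 (A nearly extremal function).** *Let $n\ge2$ and $S=\mathbb B(0;2)\times(0,1)\subseteq\mathbb R^{n-1}\times\mathbb R$. There is a $\nu$-paraconvex function $h:S\to\mathbb R$ with the following property. Suppose that (3.2) holds, where $G:\mathbb R^n\to\mathbb R^{m-n}$ is $C^{1,\theta}$ with $0\le\theta<\nu$, and $\varphi:S\times\mathbb R^{m-n}\to\mathbb R$ is convex and is $L$-Lipschitz in its second argument for some $L$. Then*
$$m>2+(n-1)\kappa\ge m^*-\kappa.$$

*Proof.* Let $B$ be the closed unit ball of $\mathbb R^{n-1}$. Choose a sequence $(x_i)_{i\ge2}$ in $B$ that has every point of $B$ as a cluster point. Let $l_i$ be the tangent line to $t\mapsto9/t$ at $t_i=2^{-i}$, and set
$$h(y,t):=\sup_{i\ge2}\big\{l_i(t)-\|y-x_i\|^{1+\nu}\big\}.$$
This function is at most $9/t$, and it is $\nu$-paraconvex by Fact 2.1. For $j\ne i$,
$$l_i(t_i)-l_j(t_i)=\frac9{t_i}\Big(1-\frac{t_i}{t_j}\Big)^2\ge9\ge\|y-x_i\|^{1+\nu}.$$
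Hence $h(\cdot,t_i)=9/t_i+h_{x_i}$.

Proposition 3.3(b), applied on this slice, gives $\lambda_i$ with $\|\lambda_i\|\le L$ and
$$\langle\lambda_i,R_{G(\cdot,t_i)}(x_i,y)\rangle\ge\|y-x_i\|^{1+\nu}\qquad\forall y\in B.$$
Given $x\in B$, pass to a subsequence along which $x_i\to x$ and $\lambda_i$ converges. This shows that $G(\cdot,0)$ is $\nu$-curved on $B$. Therefore $y\mapsto(y,G(y,0))\in\mathbb R^{m-1}$ satisfies (4.4), and Theorem 4.3 gives $m-1>1+(n-1)\kappa$. ∎

This function is unbounded near the face $t=0$. In high dimensions, the same order of growth is forced near one interior point, where the function is Lipschitz.

**Theorem 5.2 (Local dimension bound).** *Let $0<\theta<\nu$ and $d:=\lfloor\theta n/7\rfloor\ge1$. There are a $\nu$-paraconvex function $h:\mathbb R^n\to\mathbb R$ and a point $\bar z$ with the following property. If $h=\varphi\circ g$ near $\bar z$, with $\varphi:\mathbb R^m\to\mathbb R$ convex and $g$ of class $C^{1,\theta}$, then $m>1+d\kappa$.*

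*Proof.* Put $l:=n-d-1$ and $\alpha:=4d/l$. Since $l\ge5n/7\ge5d/\theta$, we have $\alpha<\theta$.

For $x\in[0,1)^d$, list the first binary digits of all its coordinates, then all the second digits, and so on. Distribute this list cyclically among $l$ sequences. Reading each sequence as a base-$4$ expansion defines $\chi(x)\in[0,1]^l$.

Suppose that $j$ is the first place at which one of these expansions differs for $x$ and $x'$. Then
$$\|\chi(x)-\chi(x')\|\ge\tfrac23\,4^{-j},\qquad\|x-x'\|_\infty\le2^{1-l(j-1)/d}.$$
Let $p(x)\in\mathbb R^{l+1}$ be the unit vector in the direction of $(\chi(x),1)$. This normalization is bi-Lipschitz on $[0,1]^l$, so for some $c>0$,
$$1-\langle p(x),p(x')\rangle=\tfrac12\|p(x)-p(x')\|^2\ge c\|x-x'\|^\alpha.\tag{5.1}$$

On $\mathbb R^d\times\mathbb R^{l+1}=\mathbb R^n$, define the $\nu$-paraconvex function
$$h(y,v):=\sup_{x'\in[0,1)^d}\big\{\langle p(x'),v\rangle-\|y-x'\|^{1+\nu}\big\}.$$
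Let $\bar z=(\bar x,0)$, where $\bar x$ is the center of the cube, and suppose that $h=\varphi\circ g$ near $\bar z$.

Let $x$ and $y$ be near $\bar x$. We have $h(x,\tau p(x))=\tau$ for $\tau\ge0$. Taking the right derivative at $\tau=0$ gives $\xi_x\in\partial\varphi(g(x,0))$ with
$$\langle\xi_x,Dg(x,0)(0,p(x))\rangle=1.$$
These subgradients are uniformly bounded. Put $s=\|y-x\|$ and $\tau=s^{1+\nu-\alpha}\le s$. The subgradient inequality and the Hölder continuity of $Dg$ give
$$h(y,\tau p(x))\ge\langle\xi_x,g(y,0)-g(x,0)\rangle+\tau-C\tau s^\theta.$$

Every $x'$ satisfies $\|x'-x\|\ge s/2$ or $\|x'-y\|\ge s/2$. By (5.1), it follows that
$$h(y,\tau p(x))\le\tau-c's^{1+\nu},$$
where $C$ and $c'>0$ are independent of $x$ and $y$. Since $\tau s^\theta=o(s^{1+\nu})$, the map $g(\cdot,0)$ satisfies (4.4) on a small ball around $\bar x$, with $\ell_x=-2\xi_x/c'$. Theorem 4.3 completes the proof. ∎

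### 5.2 Lifts without loss of smoothness

The dimension $m^*$ tends to infinity as $\theta\uparrow\nu$. The next result identifies the target spaces in which $\theta=\nu$ is attained. In particular, no Hilbert space and no reflexive space is sufficient.

**Theorem 5.3 (Endpoint characterization).** *Let $Y$ be a Banach space and $S=(0,1)^n$. The following assertions are equivalent.*

*(a) There is a $C^{1,\nu}$ map $G:S\to Y$ such that every $\nu$-paraconvex function on $S$ has the form (3.2) with $\varphi:S\times Y\to\mathbb R$ continuous and convex.*

*(b) The space $Y$ is not Asplund.*

*Proof.* (a)⇒(b). Suppose that $Y$ is Asplund. After replacing $Y$ by the closed span of $G(S)$, we may assume that $Y^*$ is separable. Choose $H$ with $\|R_G(x,y)\|\le H\|y-x\|^{1+\nu}$, and take $\lambda_x$ from Proposition 3.3(b).

By Baire's theorem, there is $\lambda\in Y^*$ such that $\{x:\|\lambda_x-\lambda\|\le1/(2H)\}$ is dense in some ball $B\subseteq S$. By continuity, $u=\langle\lambda,G\rangle$ satisfies $R_u(x,y)\ge\frac12\|y-x\|^{1+\nu}$ for all $x,y\in B$. Hence
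$$\langle\nabla u(y)-\nabla u(x),y-x\rangle\ge\|y-x\|^{1+\nu}\qquad\forall x,y\in B.$$
Applying this to $J$ equal pieces of $[x,y]$ multiplies the right side by $J^{1-\nu}$. Letting $J\to\infty$ gives a contradiction.

(b)⇒(a). Fix a smooth $\psi:\mathbb R^n\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^n$ and is supported in $(-1,1)^n$. For a closed dyadic cube $I\subseteq[0,1]^n$ with side $w$ and center $z$, let $\psi_I(y):=w^{1+\nu}\psi((y-z)/w)$. The supports in each generation have bounded overlap. By Fact 2.2, any series $\sum_I\psi_Iv_I$ with bounded coefficients has a $\nu$-Hölder derivative with constant $C\sup_I\|v_I\|$.

Label the cubes of side $2^{-j}$ by binary words of length $nj$, so that the label of a cube is a prefix of the labels of its subcubes. Use Fact 2.4 to define $G:=\sum_I\psi_Ie_I$.

Given $x\in S$, choose nested cubes $I_j\ni x$ of side $2^{-j}$. Let $\omega$ be the corresponding infinite word, and put $u:=\sum_j\psi_{I_j}$. Every summand is maximal at $x$, and $\psi_{I_j}(y)=0$ when $\|y-x\|_\infty\ge\frac32\,2^{-j}$. Thus
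$$-R_u(x,y)=u(x)-u(y)\ge c\|y-x\|^{1+\nu}\qquad\forall y\in S,$$
with $c>0$ depending only on $n$ and $\nu$.

The coefficients of the series $\langle\lambda_\omega,G\rangle-u$ are bounded by $\varepsilon$. Its remainder is therefore at most $C\varepsilon\|y-x\|^{1+\nu}$ in absolute value. For $\varepsilon<c/(2C)$, the map $G$ is $\nu$-curved with $\lambda_x=-2\lambda_\omega/c$, and Proposition 3.3(a) applies. ∎

## 6 Application to paraconvex optimization

Let $\mathcal X^*\ne\emptyset$ and $f^*$ be the solution set and the optimal value of (1.1). The analysis in [15] assumes that $f$ is $\nu$-paraconvex on an open convex set containing $X$ and satisfies the Hölderian error bound
$$\mu\operatorname{dist}^{1/\delta}(x;\mathcal X^*)\le f(x)-f^*\qquad\forall x\in X,\tag{6.1}$$
where $\mu>0$ and $\frac1{1+\nu}<\delta\le1$. We determine which solution sets this assumption allows.

The limiting case $\nu=\delta=1$ corresponds to the classical relation between weakly convex functions and sets of positive reach [2, 6]. Related Hölder classes of sets are studied in [11, 13].

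**Theorem 6.1 (Characterization of solution sets).** *Let $\frac1{1+\nu}<\delta\le1$ and $\gamma:=\delta(1+\nu)$. For a nonempty closed set $S\subseteq\mathbb R^n$, the following assertions are equivalent.*

*(a) $S$ is the solution set of a problem (1.1) that satisfies the assumption above.*

*(b) There is $C>0$ such that $\operatorname{dist}\big(\frac{x+y}2;S\big)\le C\|x-y\|^\gamma$ for all $x,y\in S$.*

*In (a), one can take $X=\mathbb R^n$, $f^*=0$, and $\mu=\frac12$.*

*Proof.* For (a)⇒(b), combine (1.2) and (6.1) at the midpoint of two solutions.

Assume (b). For $z\notin S$, choose $x\in\operatorname{proj}_S(z)$, and put $r=\|z-x\|$ and $v=(z-x)/r$. We first show that
$$\langle v,y-x\rangle\le C_1\|y-x\|^\gamma\qquad\forall y\in S,\tag{6.2}$$
with $C_1$ independent of $z$.

Since $\gamma>1$, there is $s_0>0$ such that $\vartheta:=\frac12+Cs_0^{\gamma-1}$ satisfies $2\vartheta^\gamma<1$. For $s:=\|y-x\|>s_0$, inequality (6.2) holds with any $C_1\ge s_0^{1-\gamma}$. For $s\le s_0$, set $y_0=y$ and choose $y_{j+1}\in\operatorname{proj}_S(\frac{x+y_j}2)$. By induction, $\|y_j-x\|\le\vartheta^js$, and
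$$\langle v,y_j-x\rangle\le2\langle v,y_{j+1}-x\rangle+2C\vartheta^{j\gamma}s^\gamma.$$
Because $x$ is a nearest point to $z$, we also have $2^j\langle v,y_j-x\rangle\le(2\vartheta^2)^js^2/(2r)\to0$. Iteration gives $\langle v,y-x\rangle\le2Cs^\gamma/(1-2\vartheta^\gamma)$, which proves (6.2).

Put $M:=(2C_1)^{1/\delta}$ and define
$$F_z(y):=r^{1/\delta-1}\big(\langle v,y-x\rangle-\tfrac r2\big)-M\|y-x\|^{1+\nu},\qquad\widetilde F_z(y):=M\big(r^{1+\nu}-(2\|y-z\|)^{1+\nu}\big).$$
Again write $s=\|y-x\|$. For $y\in S$, the first term of $F_z(y)$ can be positive only if $r<2C_1s^\gamma$, and it is then at most $Ms^{1+\nu}$. Hence $F_z\le0$ on $S$.

For arbitrary $y$, the same term is at most $(2s)^{1/\delta}$. Since $1/\delta<1+\nu$, the functions $F_z$ have a common upper bound. Moreover, $\widetilde F_z(y)>0$ implies $r<2\operatorname{dist}(y;S)$. Consequently,
$$f:=\max\Big\{0,\ \sup_{z\notin S}\big(F_z+\widetilde F_z\big)\Big\}$$
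is finite and vanishes on $S$. It is $\nu$-paraconvex by Fact 2.1. Finally, for $z\notin S$,
$$f(z)\ge F_z(z)+\widetilde F_z(z)=\tfrac12\operatorname{dist}^{1/\delta}(z;S).\qquad∎$$

**Corollary 6.2 (Convex description of solution sets).** *Let (1.1) satisfy the assumption above, and let $g:\mathbb R^n\to\mathbb R^m$ be any $(\gamma-1)$-lift. There is a closed convex set $\mathcal C\subseteq\mathbb R^m$ with $\mathcal X^*=g^{-1}(\mathcal C)$. Moreover, on every bounded subset of $\mathbb R^n$ there is a constant $L$ such that*
$$\operatorname{dist}(x;\mathcal X^*)\le L\operatorname{dist}(g(x);\mathcal C).$$
*A $C^1$ map $g$ of this kind exists with $m=2+\lfloor n/(\gamma-1)\rfloor$.*

*Proof.* Condition (b) of Theorem 6.1 depends on $(\nu,\delta)$ only through $\gamma$. Applying the theorem again with the pair $(\gamma-1,1)$ gives a $(\gamma-1)$-paraconvex function $F$ that vanishes on $\mathcal X^*$ and satisfies $F\ge\frac12\operatorname{dist}(\cdot;\mathcal X^*)$. Write $F=\varphi\circ g$ and take $\mathcal C=\{\varphi\le0\}$. The estimate follows because $\varphi$ is Lipschitz on bounded sets. The last assertion is Theorem 4.4 with $\theta=0$. ∎

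## 7 Concluding remarks

We found the least number of $C^{1,\theta}$ coordinates in which all $\nu$-paraconvex functions on $\mathbb R^n$ become convex. It is
$$2+\Big\lfloor n\,\frac{1-\theta}{\nu-\theta}\Big\rfloor$$
for $\theta<\nu$. At $\theta=\nu$, the target must be a non-Asplund Banach space. Under the error bound of [15], the possible solution sets depend only on the product $\delta(1+\nu)$, and the lifts describe them by convex sets.

These are representation theorems. Evaluating the outer function away from the image of the lift requires global information about the objective, so they do not by themselves give a faster algorithm. For lifts tailored to one function, Theorems 4.4 and 5.1 determine the worst-case dimension to within $\kappa$ when $n\ge2$. Its exact value, and the sharp constant in the local bound of Theorem 5.2, are not settled here.

## References

1. P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983), 429–448.
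2. V. Bangert, Sets with positive reach, *Arch. Math.* 38 (1982), 54–57.
3. P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, 2004.
4. A. Daniilidis and J. Malick, Filling the gap between lower-$C^1$ and lower-$C^2$ functions, *J. Convex Anal.* 12 (2005), 315–329.
5. D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette, Subgradient methods for sharp weakly convex functions, *J. Optim. Theory Appl.* 179 (2018), 962–982.
6. H. Federer, Curvature measures, *Trans. Amer. Math. Soc.* 93 (1959), 418–491.
7. T. K. Huynh and V. N. Huynh, Stochastic model-based methods for minimizing paraconvex functions, arXiv:2609.35095, 2026.
8. A. Jourani, Subdifferentiability and subdifferential monotonicity of $\gamma$-paraconvex functions, *Control Cybernet.* 25 (1996), 721–737.
9. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977), 334–351.
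10. N. H. Kuiper, On $C^1$-isometric imbeddings I, *Indag. Math.* 17 (1955), 545–556.
11. A. Lytchak, Almost convex subsets, *Geom. Dedicata* 115 (2005), 201–218.
12. J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* 60 (1954), 383–396.
13. H. V. Ngai and J.-P. Penot, Paraconvex functions and paraconvex sets, *Studia Math.* 184 (2008), 1–29.
14. M. Rahimi and M. Ahookhosh, Relative weak convexity and projected subgradient methods: Analysis and convergence, arXiv:2606.30138, 2026.
15. M. Rahimi, S. Ghaderi, Y. Moreau, and M. Ahookhosh, Projected subgradient methods for paraconvex optimization: Application to robust low-rank matrix recovery, arXiv:2501.00427, 2025.
16. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
17. S. Rolewicz, On $\gamma$-paraconvex multifunctions, *Math. Japon.* 24 (1979), 293–300.
18. C. Stegall, The Radon–Nikodým property in conjugate Banach spaces, *Trans. Amer. Math. Soc.* 206 (1975), 213–223.
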